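\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}

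\title{\textbf{The Limits of Fresh Label Recovery in Payment Networks}\\
\vspace{0.25em}
\large Sharp Minimax Rates Under Drift and an Imperfect Delay Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A payment network needs to know its present fraud rate, but few recent
transactions carry labels. Dhama's sequential triply robust estimator
(STR) reweights these labels with fitted models of authorization,
reporting and delay. We determine how far it can be improved when fraud
drifts and the fitted models are imperfect. Our upper and lower bounds
match up to constants, uniformly in the sample size and the model errors.

With the data that the STR uses, a suitably windowed STR is minimax rate
optimal. A relative error $\delta$ in the fitted delay rate leaves a bias
proportional to $\delta$ at every sample size. If the arrival time of
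each label is also recorded, the biases from authorization and reporting
remain unavoidable, but the bias from delay can be removed. We identify
the series that replaces it. The optimal estimator uses a different
training window for each Chebyshev moment of the error in the delay model.

For exponential delays and effective sample size $N$, the mean squared
error with exact models is of order $N^{-1/3}$. Arrival times preserve
this rate up to $\delta=N^{-1/12}$, compared with $N^{-1/6}$ without
them. Beyond that point the rate has infinitely many elbows: it equals
$N^{-1/j}$ at $\delta=N^{-1/(4j(j-2))}$ for $j=3,4,\ldots$. For fixed
$\delta$ its exact order is $(\log N)\exp(-2\sqrt{L\log N})$, where
$L=\operatorname{arccosh}(1/\delta)$. Consistent estimation is then
possible although both the delay model and the outcome model are wrong,
but no estimator converges at a polynomial rate.
\end{abstract}

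\section{Introduction}

\subsection{From label recovery to the present fraud rate}

Dhama \cite{dhama} models a fraud label as passing through three gates,
namely authorization, reporting and maturity, and then through a noisy
channel. The STR corrects each gate with a propensity and an outcome
regression, and each gate contributes a product of two model errors to
its bias. The same paper lets fraud drift and asks how long one should
wait before training. It concludes that a large network using the STR
need not wait at all. It also warns that delays vary across transactions
and that an adversary can exploit this variation.

These observations raise a question. The freshest labels receive the
largest delay corrections, and the corrections come from a model that
misses some of the variation in delay. How accurately can \emph{any}
method then estimate the present fraud rate?

\subsection{The arrival time of a label}

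The maturity gate differs from the other two. Authorization and reporting
each reveal one bit. A matured label also has a \emph{time stamp}, which
tells us how long it took to arrive. The STR score does not use it.

\begin{example}[A change that early labels barely show]
\label{ex:two}
Two equally large segments have exponential delays with rates $1/2$ and
$3/2$, and the fitted model assigns rate $1$ to both. Suppose fraud rises
by three percentage points in the slow segment and falls by one point in
the fast segment. The network's fraud rate rises by one point. The
density of fraud labels arriving with delay $s$ changes by
\[
\tfrac12\bigl(0.03\cdot\tfrac12\ee^{-s/2}
-0.01\cdot\tfrac32\ee^{-3s/2}\bigr)
=0.0075\,(\ee^{-s/2}-\ee^{-3s/2}).
\]
This vanishes at $s=0$, so the change first appears in the slope of the
arrival curve. With $k+1$ different rates, it can be hidden in the $k$th
derivative.
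\end{example}

\subsection{Main idea}

We expand the unknown delay correction in Chebyshev polynomials. The
$k$th coefficient is of order $\rho^k$, where $\rho<1$ depends on the
accuracy of the delay model. The $k$th moment can be read from the first
$k$ derivatives of the arrival curve. Higher derivatives require longer
follow-up, hence older transactions, and these are more affected by
drift. Each moment therefore has its own best age $h_k$. At drift rate
$\nu$, the total error is of order
\[
\sum_{k\ge0}\rho^k\sqrt{\nu h_k}.
\]
For the lower bound, we construct an attack that changes many moments
together, each on its own time scale. The changes add up in the present
fraud rate, yet they fit within a single drift budget.

\subsection{Contributions}

\paragraph{1. The minimax risk with time stamps.}
We construct a multi-window estimator and prove a matching lower bound
(Theorems~\ref{thm:upper} and~\ref{thm:main}). The product of errors is
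unavoidable at the first two gates and can be improved at the third.

\paragraph{2. The minimax risk without time stamps.}
All three products are then unavoidable, and the STR attains the minimax
rate with a suitable window (Theorem~\ref{thm:nostamp}).

\paragraph{3. Infinitely many elbows.}
We evaluate the risk for polynomially small and for fixed model errors
(Corollaries~\ref{cor:elbows} and~\ref{cor:fixed}). The table gives the
order of the minimax mean squared error (MSE) for exponential delays,
unit drift rate, exact authorization and reporting models, and no
accuracy assumption on the outcome model.
\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Delay-model error $\delta$} & \textbf{Without stamps}
& \textbf{With stamps}\\
\midrule
$N^{-1/6}$ or less & $N^{-1/3}$ & $N^{-1/3}$\\
$N^{-1/12}$ & $N^{-1/6}$ & $N^{-1/3}$\\
$N^{-1/32}$ & $N^{-1/16}$ & $N^{-1/4}$\\
$N^{-1/60}$ & $N^{-1/30}$ & $N^{-1/5}$\\
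fixed & $\delta^2$ & $(\log N)\exp(-2\sqrt{L\log N})$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{4. Weaker assumptions.}
We also treat delay models that are accurate only in mean square, delays
that depend on the fraud state, and unknown Lipschitz delay rates
(Section~\ref{sec:weaker}).

\subsection{Roadmap}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model}
sets up the problem. Section~\ref{sec:estimator} gives the estimator and
Section~\ref{sec:theory} the lower bound. Section~\ref{sec:str} treats
the STR. Sections~\ref{sec:rates} and~\ref{sec:weaker} give explicit
rates and extensions, and Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss their scope.

\section{Related Work}
\label{sec:related}

\paragraph{Drift with immature labels.}
The observation pipeline, the drift scaling and the Weibull maturity
curve come from \cite{dhama}, whose estimator builds on augmented inverse
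weighting \cite{rrz}. Exponential delays with feature-dependent rates
were used by Chapelle \cite{chapelle}. The closest later work is by Yin
et al.\ \cite{yin}, who study cohorts in which only positive outcomes
arrive. With known maturities, they give an adaptive window that is
minimax up to a logarithmic factor in the typical case. With misspecified
maturities, their bound acquires a term linear in the error. They also
quantify the cost of one unknown speed for a cohort, which is analogous
to our first-order moment. Here the error is an arbitrary bounded
function of the features, and moments of every order matter.

\paragraph{Degenerate designs.}
With known delays, our problem resembles regression at a point where the
design density vanishes. Ga\"iffas \cite{gaiffas} proved the rate
$n^{-s/(1+2s+\beta)}$ for smoothness $s$ and a density vanishing to order
$\beta$. The term $k=0$ of our series is this rate with $s=1/2$, and we
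do not claim it as new.

\paragraph{Structure-agnostic lower bounds.}
We use the framework of Balakrishnan, Kennedy and Wasserman \cite{bkw},
in which only the accuracy of the fitted models is known. Jin and
Syrgkanis \cite{js} proved that the product of errors is optimal for
treatment effects and many other functionals. Our terms for the first two
gates are versions of their result. Randomizing nuisance functions over a
fine partition goes back to Robins and Ritov \cite{rr}.

\paragraph{Higher-order orthogonality.}
Distributional information can improve on the product of errors. This was
shown for partially linear models by Mackey, Syrgkanis and Zadik
\cite{msz} and by Jin, Mackey and Syrgkanis \cite{jms}. Bonhomme,
Jochmans and Weidner \cite{bjw} construct estimating equations of any
fixed order of orthogonality in likelihood models. Our use of time stamps
follows this principle. Under drift, however, each further order has a
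polynomial cost in sample size. We determine that cost, let the order
grow, and prove a lower bound that matches at every order.

\paragraph{Polynomial methods.}
The pairing of polynomial approximation with moment matching is familiar
from \cite{lns,wy}. Rebafka and Roueff \cite{rebafka} use orthogonal
polynomials to estimate mixing densities of exponential mixtures. Our
lower bound combines moment matching with the classical construction of
H\"older functions from lacunary series.

\section{Problem Formulation}
\label{sec:model}

\subsection{Transactions and records}

We observe $n$ independent transactions from the last unit of time. Each
has an age $\Delta$, uniform on $[0,1]$, and independent features $X$,
which include the issuer. The law $P_X$ is fixed and nonatomic, and
$\|\cdot\|$ denotes the norm of $L^2(P_X)$.

Given $X=x$ and $\Delta=a$, the following variables are independent. The
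fraud state $Y^*$, authorization $A$ and reporting $R$ are Bernoulli with
means $f_a(x)$, $e(x)$ and $r(x)$. The delay $\tau$ satisfies
\[
\Prob(\tau>s\mid X=x)=\exp\{-\lambda(x)s^\beta\},
\]
with known shape $\beta\ge1/2$. The label $\widetilde Y$ is obtained from
$Y^*$ by an independent flip, with known rates
$\varepsilon_{10},\varepsilon_{01}<1/2$ for $1\to0$ and $0\to1$. It is
seen when $O=AR\,\1\{\tau\le\Delta\}$ equals one. This is the model of
\cite{dhama} with a common conditioning set and a Weibull maturity curve
at each $x$. Put
\[
\gamma=(1-\varepsilon_{10}-\varepsilon_{01})^2,
\qquad
\widetilde Y^{\mathrm{corr}}
=(\widetilde Y-\varepsilon_{01})/\sqrt\gamma,
\]
so that $\E[\widetilde Y^{\mathrm{corr}}\mid Y^*]=Y^*$.

\begin{definition}[Records and target]
The \emph{unstamped} record is $Z=(X,\Delta,A,AR,O,O\widetilde Y)$, as in
\cite{dhama}. The \emph{stamped} record is $(Z,O\tau)$. The target is the
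fraud rate at age zero, $\Psi=\E f_0(X)$.
\end{definition}

\subsection{Assumptions}

Fix $\kappa\ge2$ and $\bar\delta\in(0,1)$. Unless stated otherwise,
constants $c,C>0$ and those implicit in $\asymp$ depend only on
$(\beta,\kappa,\bar\delta)$. The analyst has fixed working models
$\wh e,\wh r\in(0,1]$, $\wh\lambda$ and $\wh f$. They are arbitrary
functions of $x$ satisfying, for some $q>0$,
\[
q\le\wh e\,\wh r\le\kappa q,\qquad
\kappa^{-1}\le\wh\lambda\le\kappa,\qquad
\kappa^{-1}\le\wh f\le1-\kappa^{-1}.
\]

\begin{assumption}[Drift]
\label{ass:drift}
$\|f_a-f_{a'}\|^2\le\nu|a-a'|$ for all $a,a'\in[0,1]$, where $0<\nu\le1$.
\end{assumption}

\begin{assumption}[Accuracy of the working models]
\label{ass:models}
For given $\delta_e,\delta_r,\delta\in[0,\bar\delta]$ and $\eta>0$,
\[
|e/\wh e-1|\le\delta_e,\qquad |r/\wh r-1|\le\delta_r,\qquad
|\lambda/\wh\lambda-1|\le\delta,\qquad \|f_0-\wh f\|\le\eta .
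\]
\end{assumption}

We write
\[
N=nq\gamma\nu,\qquad D=\eta^2/\nu,
\qquad\text{and assume}\quad 1/N\le D\le1.
\]
Thus $N$ is an effective sample size, and $\wh f$ has the same guarantee
as the exact fraud function of age $D$. When $\nu=D=1$, the condition on
$\|f_0-\wh f\|$ is vacuous.

\subsection{Minimax risks and the freshness series}

\begin{definition}[Minimax risks]
Let $\cP$ contain all $(e,r,\lambda,f)$ satisfying
Assumptions~\ref{ass:drift} and~\ref{ass:models}. Define $\cR$ as
$\inf_{\wh\Psi}\sup_{\cP}\{\E(\wh\Psi-\Psi)^2\}^{1/2}$ over estimators
based on unstamped records, and $\cR^+$ likewise for stamped records.
\end{definition}

\begin{definition}[Freshness series]
Let $\rho=\delta/(1+\sqrt{1-\delta^2})$ and $m_k=2+(2k+1)\beta$. Set
\begin{equation}
\label{eq:series}
\ell_k=(k+1)^{1/\beta}(N\delta^{2k})^{-1/m_k},\qquad
h_k=\min(\ell_k,D),\qquad
\cS=\sum_{k\ge0}\rho^k\sqrt{\nu h_k}.
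\end{equation}
If $\delta=0$, only the index $k=0$ is used, here and below.
\end{definition}

\section{The Multi-Window Estimator}
\label{sec:estimator}

\subsection{Expanding the delay correction}

Write
\[
\theta=\lambda/\wh\lambda=1-\delta u,\qquad
\omega=er/(\wh e\,\wh r),\qquad g_a=f_a-\wh f.
\]
Here $u=u(x)\in[-1,1]$ is unknown, with $u=0$ if $\delta=0$. We have
$\theta\le2$ and $\omega\le4$. The standardized delay
$S=\wh\lambda(X)\tau^\beta$ is exponential with rate $\theta(X)$. Early
labels therefore weight a transaction by $\theta$, and we need to divide
this weight out.

Let $T_k(\cos\varphi)=\cos k\varphi$. Since $\delta=2\rho/(1+\rho^2)$,
the Fourier series of the Poisson kernel gives
\begin{equation}
\label{eq:poisson}
\frac1{1-\delta u}=\sum_{k\ge0}c_kT_k(u),\qquad
c_0=\frac1{\sqrt{1-\delta^2}},\qquad c_k=2c_0\rho^k\quad(k\ge1),
\end{equation}
uniformly on $[-1,1]$. Consequently
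\begin{equation}
\label{eq:decomp}
\Psi=\E\wh f+\sum_{k\ge0}c_k\Phi_k+\E[(1-\omega)g_0],
\qquad \Phi_k=\E[\omega\theta T_k(u)g_0].
\end{equation}

\subsection{Reading a moment from arrival times}

\begin{lemma}[Kernels]
\label{lem:kernel}
For $k\ge0$ and $0<z\le1$ there is a polynomial $K_{k,z}$ such that
$\|K_{k,z}\|_{L^2[0,1]}\le(2k+1)192^k\,k!\,z^{-k}$ and
\[
\Bigl|\int_0^1K_{k,z}(y)\ee^{zuy}\,dy-T_k(u)\Bigr|\le Cz|u|
\qquad(|u|\le1).
\]
For $k=0$ one may take $K_{0,z}=1$, also when $z=0$.
\end{lemma}

\begin{proof}
Write $T_k(u)=\sum_jt_ju^j$. The Chebyshev recurrence gives
$\sum_j|t_j|\le3^k$. Define a linear functional on polynomials by
$\Lambda(y^j)=t_j\,j!\,z^{-j}$, with $t_j=0$ for $j>k$. Then
$|\Lambda(y^j)|\le3^kk!z^{-k}$. The orthonormal Legendre polynomials on
$[0,1]$ are
\[
P_i(y)=\sqrt{2i+1}\sum_{j\le i}(-1)^{i+j}\binom ij\binom{i+j}jy^j,
\]
and their absolute coefficients sum to at most $\sqrt{2i+1}\,8^i$. Set
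$K_{k,z}=\sum_{i\le2k}\Lambda(P_i)P_i$. Parseval's identity gives the
norm bound.

Integration against $K_{k,z}$ agrees with $\Lambda$ up to degree $2k$.
It therefore sends the Taylor polynomial of $y\mapsto\ee^{zuy}$ of degree
$2k$ to $T_k(u)$. The Taylor remainder is at most
$\ee z^{2k+1}|u|/(2k+1)!$. By Cauchy--Schwarz, its contribution is at most
\[
\ee\,192^k\frac{k!}{(2k)!}z^{k+1}|u|
\le\ee\frac{192^k}{k!}z|u|\le Cz|u|.\qedhere
\]
\end{proof}

\begin{definition}[Moment estimator]
Let $\xi=O\{\widetilde Y^{\mathrm{corr}}-\wh f(X)\}/\{\wh e(X)\wh r(X)\}$.
For $0<h\le1$, put $s=(h/2)^\beta/\kappa$ and $z=\delta s$, and define
\[
\wh\Phi_k(h)=\frac{2}{nhs}\sum_{t:\,O_t=1}
\1\{h/2\le\Delta_t\le h,\ S_t\le s\}\,
\xi_t\,\ee^{S_t}K_{k,z}(S_t/s).
\]
\end{definition}

\begin{lemma}[Bias and variance]
\label{lem:moment}
There is a constant $C_1\ge1$ such that, for all $k\ge0$ and $0<h\le1$,
\begin{align}
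|\E\wh\Phi_k(h)-\Phi_k|&\le C\sqrt{\nu h}\,\bigl(\|T_k(u)\|+\|u\|\bigr),
\label{eq:bias}\\
\Var\,\wh\Phi_k(h)&\le\nu h\,
\frac{C_1^{k+1}(k!)^2}{N\delta^{2k}h^{m_k}}.
\label{eq:var}
\end{align}
These bounds also hold if $u$, $\Phi_k$ and $\wh\Phi_k$ are defined with
$\delta=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: Bias.}
If $\Delta\ge h/2$ and $S\le s$, then $\tau\le h/2\le\Delta$, so $O=AR$.
Integrating over the exponential law of $S$ gives
\[
\E\wh\Phi_k(h)=\frac2h\int_{h/2}^h
\E\Bigl[\omega\theta g_a\int_0^1K_{k,z}(y)\ee^{zuy}\,dy\Bigr]da.
\]
Replacing the inner integral by $T_k(u)$ costs at most
$Cz\|u\|\sup_a\|g_a\|$. Here $z\le h^\beta\le\sqrt h$ and
$\|g_a\|\le\eta+\sqrt\nu\le2\sqrt\nu$. Replacing $g_a$ by $g_0$ then
costs at most $8\|T_k(u)\|\sqrt{\nu h}$. This proves \eqref{eq:bias}.

\emph{Step 2: Variance.}
We have $|\widetilde Y^{\mathrm{corr}}-\wh f|\le\gamma^{-1/2}$ and
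$er/(\wh e\,\wh r)^2\le4/q$. The density of $S$ is at most $2$, and
$s\le1$. Bounding the variance of a summand by its second moment yields
\[
\Var\,\wh\Phi_k(h)
\le\frac{16\ee^2\|K_{k,z}\|_{L^2[0,1]}^2}{nq\gamma hs}
\le\frac{C_1^{k+1}(k!)^2}{nq\gamma\,\delta^{2k}h^{1+(2k+1)\beta}},
\]
which is \eqref{eq:var}. Neither step used $\delta<1$.
\end{proof}

\subsection{One window for each moment}

\begin{definition}[Multi-window estimator]
With $B=C_1^{1/\beta}$, define
\[
\boxed{\;
\wh\Psi_{\mathrm{MW}}=\frac1n\sum_{t=1}^n\wh f(X_t)
+\sum_{k:\,B\ell_k\le D}c_k\,\wh\Phi_k(B\ell_k).\;}
\]
The second sum is finite because $\ell_k\to\infty$.
\end{definition}

\begin{theorem}[Upper bound]
\label{thm:upper}
Uniformly over $\cP$,
\[
\{\E(\wh\Psi_{\mathrm{MW}}-\Psi)^2\}^{1/2}
\le C\{(\delta_e+\delta_r)\eta+\cS\}.
\]
\end{theorem}

\begin{proof}
For a retained index, $h_k=\ell_k$ and
\[
N\delta^{2k}(B\ell_k)^{m_k}=\{C_1(k+1)\}^{m_k/\beta}
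\ge C_1^{k+1}(k!)^2.
\]
By Lemma~\ref{lem:moment}, $\wh\Phi_k(B\ell_k)$ has root MSE at most
$C\sqrt{\nu h_k}$. For an omitted index, $h_k\ge D/B$, so
$|\Phi_k|\le8\eta\le C\sqrt{\nu h_k}$. Since $c_k\le C\rho^k$,
Minkowski's inequality bounds the error from all moments by $C\cS$.

The last term in \eqref{eq:decomp} is at most $2(\delta_e+\delta_r)\eta$
in absolute value. The sample mean of $\wh f$ has variance at most
$1/n\le\nu/N\le\nu h_0\le\cS^2$.
\end{proof}

\section{Theory}
\label{sec:theory}

\subsection{Hiding a variable in the features}

Example~\ref{ex:two} assumed that the analyst could not tell the segments
apart. The next lemma, a form of the argument in \cite{rr}, produces this
situation with fully observed features and exact ignorability.

Consider two models $(e,r,\lambda,f^\pm)$ whose functions depend on an
extra argument $u$. Let $U$ be a random value of this argument,
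independent of $(X,\Delta)$. Write $Q^\pm$ for the law of one record,
stamped or unstamped, when $U$ is drawn afresh and is not recorded.

\begin{lemma}[Reduction to a hidden variable]
\label{lem:hidden}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item $\E f_0^\pm(X,U)=\psi\pm\zeta$ with $\zeta>0$;
\item $n\chi^2(Q^\pm\,\|\,Q^0)\le1/100$ for some law $Q^0$;
\item the feature space has a partition into
$J\ge\max(10n^2,8/\zeta^2)$ cells of equal probability such that both
models lie in a given class whenever $u$ is constant on each cell.
\end{enumerate}
Then the minimax root MSE over that class is at least $\zeta/4$.
\end{lemma}

\begin{proof}
Assign independent copies of $U$ to the cells. This gives a prior on the
class for each sign. With probability at least $1-n^2/(2J)\ge0.95$, the
features fall in distinct cells. Given such features, the remaining data
have the same law as under $(Q^\pm)^{\otimes n}$. Moreover,
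\[
\mathrm{TV}\bigl((Q^\pm)^{\otimes n},(Q^0)^{\otimes n}\bigr)
\le\tfrac12\sqrt{\ee^{1/100}-1}<0.06.
\]
The two mixture laws of the data are therefore within $1/4$ in total
variation. Under one of them, the test that compares $\wh\Psi$ with
$\psi$ chooses the wrong sign with probability at least $3/8$.

Under each prior, $\Psi$ is an average of $J$ independent variables in
$[0,1]$. It differs from $\psi\pm\zeta$ by more than $\zeta/2$ with
probability at most $1/(J\zeta^2)\le1/8$. Hence
$|\wh\Psi-\Psi|\ge\zeta/2$ with probability at least $1/4$ under one
prior.
\end{proof}

Since $P_X$ is nonatomic, condition (iii) holds for $\cP$ whenever the
constraints hold pointwise in $(x,u)$.

\subsection{Chebyshev attacks}

Let $U$ have density $1/(\pi\sqrt{1-u^2})$ on $[-1,1]$. Take $e=\wh e$
and $r=\wh r$. On a set $H$ of features take
$\lambda=\wh\lambda(1-\delta u)$, and off $H$ take any $\lambda$ common
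to both signs. For a finite set $\cI$, amplitudes $\alpha_k>0$ and
durations $w_k\in(0,1]$, define
\begin{equation}
\label{eq:attack}
f_a^\pm=\wh f\pm\1_H\,v_a(u),\qquad
v_a(u)=\sum_{k\in\cI}\alpha_k\Bigl(1-\frac a{w_k}\Bigr)_+
\frac{T_k(u)}{1-\delta u}.
\end{equation}
Let $Q^0$ be the law of the record when $v_a$ is replaced by zero.

\begin{lemma}[Size and visibility of an attack]
\label{lem:attack}
If $f^\pm_a\in[0,1]$, then for stamped records
\begin{align}
\zeta&=c_0P_X(H)\sum_{k\in\cI}\alpha_k\rho^k,
\label{eq:size}\\
\sqrt{\chi^2(Q^\pm\,\|\,Q^0)}
&\le C\sqrt{q\gamma P_X(H)}\sum_{k\in\cI}
\alpha_k\frac{(\kappa\delta)^k}{k!}w_k^{(m_k-1)/2}.
\label{eq:chi}
\end{align}
\end{lemma}

\begin{proof}
The $T_k(U)$ are orthogonal, with second moment $1$ for $k=0$ and $1/2$
otherwise. Thus \eqref{eq:poisson} gives \eqref{eq:size}.

The three laws agree except when $X\in H$ and $O=1$. Condition on
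$X=x\in H$, $\Delta=a$ and $AR=1$, and put $\theta=1-\delta U$. For
$0\le s\le\wh\lambda(x)a^\beta$, the densities of $(S,\widetilde Y)$ at
$(s,1)$ and $(s,0)$ are
\[
\pi_0(s)\wh m\pm\sqrt\gamma\,G_a(s)
\quad\text{and}\quad
\pi_0(s)(1-\wh m)\mp\sqrt\gamma\,G_a(s),
\]
where
\[
\pi_0(s)=\E[\theta\ee^{-\theta s}],\qquad
\wh m=\varepsilon_{01}+\sqrt\gamma\,\wh f(x),\qquad
G_a(s)=\E[\theta\ee^{-\theta s}v_a(U)].
\]
On this range $\pi_0(s)\ge(1-\bar\delta)\ee^{-2\kappa}$. Both $\wh m$ and
$1-\wh m$ are at least $1/(2\kappa)$. Since $\wh e\,\wh r\le\kappa q$,
\begin{equation}
\label{eq:chi-int}
\chi^2(Q^\pm\,\|\,Q^0)\le Cq\gamma P_X(H)
\int_0^1\!\int_0^{\kappa a^\beta}G_a(s)^2\,ds\,da.
\end{equation}

The factor $\theta$ in $G_a$ cancels the denominator in
\eqref{eq:attack}. Since $T_k$ is orthogonal to all polynomials of lower
degree,
\[
|\E[T_k(U)\ee^{-\theta s}]|
\le\ee^{-s}\sum_{j\ge k}\frac{(\delta s)^j}{j!}
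\le\frac{(\delta s)^k}{k!}.
\]
Hence $|G_a(s)|\le\sum_k\alpha_k\1\{a\le w_k\}(\delta s)^k/k!$. In
\eqref{eq:chi-int}, the $k$th summand is supported on a region of area at
most $\kappa w_k^{1+\beta}$, on which $s\le\kappa w_k^\beta$. Minkowski's
inequality gives \eqref{eq:chi}.
\end{proof}

\subsection{The main result}

\begin{theorem}[Minimax risk with time stamps]
\label{thm:main}
For every choice of working models and parameters in
Section~\ref{sec:model},
\[
\boxed{\;\cR^+\asymp(\delta_e+\delta_r)\eta
+\sum_{k\ge0}\rho^k\sqrt{\nu h_k}.\;}
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. It suffices to prove the
lower bounds $c\cS$, $c\delta_e\eta$ and $c\delta_r\eta$ separately.

\emph{Step 1: Separated time scales.}
Put $k_0=0$, and let $k_{j+1}$ be the least $k>k_j$ with
$h_k\ge4h_{k_j}$. This process stops because $0<h_k\le D$. Let $\cI$ be
the set of selected indices. If $k_j$ is the last selected index not
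exceeding $k$, then $h_k\le4h_{k_j}$. Summing a geometric series over
each block gives
\begin{equation}
\label{eq:thin}
\cS\le\frac2{1-\bar\delta}\sum_{k\in\cI}\rho^k\sqrt{\nu h_k}.
\end{equation}
Use \eqref{eq:attack} with $H$ equal to the whole feature space and
\[
w_k=(6\kappa)^{-1/\beta}h_k,\qquad \alpha_k=c_*\sqrt{\nu w_k},
\qquad 0<c_*\le\frac{1-\bar\delta}{2\kappa}.
\]

\emph{Step 2: The drift budget.}
Successive durations grow by a factor of at least four. For
$y=|a-a'|>0$, it follows that
\[
|v_a(u)-v_{a'}(u)|
\le\frac{c_*\sqrt\nu}{1-\bar\delta}
\Bigl(\sum_{w_k\le y}\sqrt{w_k}+\sum_{w_k>y}\frac y{\sqrt{w_k}}\Bigr)
\le\frac{4c_*\sqrt{\nu y}}{1-\bar\delta}\le\sqrt{\nu y}.
\]
Similarly, $|v_a(u)|\le2c_*\sqrt{\nu D}/(1-\bar\delta)\le\eta/\kappa$.
Thus $f_a^\pm\in[0,1]$, and both assumptions hold pointwise in $(x,u)$.

\emph{Step 3: Indistinguishability.}
We have $h_k\le\ell_k$ and $k\le m_k/(2\beta)\le k+3$. Therefore
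\[
\sqrt N\,\delta^kw_k^{m_k/2}
\le\Bigl(\frac{k+1}{6\kappa}\Bigr)^{m_k/(2\beta)}
\le\frac{(k+1)^{k+3}}{(6\kappa)^k}.
\]
Using \eqref{eq:chi} and $(k+1)^k\le3^kk!$, we obtain
\[
\sqrt{n\chi^2(Q^\pm\,\|\,Q^0)}
\le Cc_*\sum_{k\in\cI}\frac{\kappa^k}{k!}\sqrt N\,\delta^kw_k^{m_k/2}
\le Cc_*\sum_{k\ge0}2^{-k}(k+1)^3.
\]
This is at most $1/10$ for a small enough constant $c_*$. By
\eqref{eq:size} and \eqref{eq:thin}, $\zeta\ge c\cS$.
Lemma~\ref{lem:hidden} now gives $\cR^+\ge c\cS$.

\emph{Step 4: Authorization and reporting.}
Suppose $\delta_e>0$. Let the hidden variable $V$ be uniform on
$\{0,1\}$. Take $r=\wh r$, $\lambda=\wh\lambda$ and
\[
e=\wh e\,(1-\delta_eV),\qquad
f_a^\pm=\wh f\pm c_*\eta\,\frac{2V-1}{1-\delta_eV}.
\]
The constraints hold pointwise. The average of $ef_a^\pm$ over $V$ does
not depend on the sign, so $Q^+=Q^-$. Also
$\zeta\ge c_*\eta\delta_e/2$. Lemma~\ref{lem:hidden} gives
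$\cR^+\ge c\delta_e\eta$. Exchanging $e$ and $r$ gives the remaining
bound.
\end{proof}

\begin{remark}[Transaction-level models]
The lower bound also applies to estimating the function $f_0$ in
$L^2(P_X)$. Any estimate $\widetilde f$ yields the estimate
$\int\widetilde f\,dP_X$ of $\Psi$, whose error is at most
$\|\widetilde f-f_0\|$.
\end{remark}

\section{Comparison with the Sequential Triply Robust Estimator}
\label{sec:str}

Let $p(x,a)=1-\exp\{-\lambda(x)a^\beta\}$ be the maturity propensity, and
define $\wh p$ with $\wh\lambda$ in place of $\lambda$. Restricting the
correction term of the collapsed STR \cite{dhama} to one window gives
\[
\wh\Psi_{\mathrm{STR}}(h)=\frac1n\sum_{t=1}^n\wh f(X_t)
+\frac2{nh}\sum_{t=1}^n\1\{h/2\le\Delta_t\le h\}
\frac{\xi_t}{\wh p(X_t,\Delta_t)}.
\]

\begin{theorem}[Minimax risk without time stamps]
\label{thm:nostamp}
We have
\[
\cR\asymp(\delta_e+\delta_r+\delta)\eta+\sqrt{\nu h_0}.
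\]
The rate is attained by $\wh\Psi_{\mathrm{STR}}(\ell_0)$ if
$\ell_0\le D$, and by the sample mean of $\wh f$ otherwise.
\end{theorem}

\begin{proof}
\emph{Step 1: Upper bound.}
Concavity of $1-\ee^{-y}$ gives $|p/\wh p-1|\le\delta$. The correction
term has mean equal to the average of $\E[\omega(p/\wh p)g_a]$ over
$a\in[h/2,h]$. This differs from $\E g_0$ by at most
$8\sqrt{\nu h}+C(\delta_e+\delta_r+\delta)\eta$. On the window,
$\wh p\ge ch^\beta$, so the variance of the correction is at most
$C/(nq\gamma h^{1+\beta})$. At $h=\ell_0$ this equals $C\nu\ell_0$. If
$\ell_0>D$, omitting the correction costs at most
$\eta=\sqrt{\nu h_0}$. In both cases, the sample mean of $\wh f$ has
variance at most $\nu h_0$.

\emph{Step 2: Lower bound.}
Since $\cR\ge\cR^+$, only the term $\delta\eta$ with $\delta>0$ remains.
Let $V$ be uniform on $\{0,1\}$. Take $e=\wh e$, $r=\wh r$,
$\lambda=\wh\lambda(1-\delta V)$ and
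\begin{equation}
\label{eq:blind}
f_a^\pm=\wh f\pm c\eta\bigl\{V-(1-V)F(\wh\lambda a^\beta)\bigr\},
\qquad F(s)=\frac{1-\ee^{-(1-\delta)s}}{1-\ee^{-s}},
\end{equation}
where $F(0)=1-\delta$. We have $0\le F\le1$. The representation
\[
F(s)=(1-\delta)\int_0^1\ee^{-(1-\delta)sy}dy\Big/\int_0^1\ee^{-sy}dy
\]
shows that $|F'|\le C$ on $[0,\kappa]$. Since $\beta\ge1/2$, also
$|a^\beta-(a')^\beta|\le C\sqrt{|a-a'|}$ on $[0,1]$. As
$\eta\le\sqrt\nu$, the constraints hold pointwise for small $c$.

Now $F(\wh\lambda a^\beta)$ is the ratio of the maturity propensities at
$V=1$ and $V=0$. Hence the average of $pf_a^\pm$ over $V$ does not depend
on the sign, at any $(x,a)$. The unstamped laws $Q^+$ and $Q^-$ coincide,
while $\zeta=c\eta\delta/2$. Apply Lemma~\ref{lem:hidden}.
\end{proof}

\begin{remark}[The optimal training delay]
Even with exact propensities and $D=1$, the minimax MSE is of order
$\nu N^{-1/(2+\beta)}$. The maturity curve thus changes the exponent at
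every network size, which limits the decoupling of training from maturity
suggested in \cite{dhama}. The zero optimal delay reported there comes
from using a slow-drift approximation outside its range. The objective
being minimized there is infinite at zero delay.
\end{remark}

\section{Rates and Critical Sample Size}
\label{sec:rates}

In this section $\delta_e=\delta_r=0$ and $D=1$, so that
$\cR^+\asymp\cS$. Constants may also depend on the fixed value of $b$ or
$\delta$.

\subsection{A delay model that improves with sample size}

\begin{corollary}[Infinitely many elbows]
\label{cor:elbows}
Let $\beta=1$ and $\delta\asymp N^{-b}$ for a fixed $b>0$. As
$N\to\infty$,
\[
(\cR^+)^2\asymp\nu N^{-\cE(b)},\qquad
\cE(b)=\min_{k\ge0}\frac{1+4k(k+1)b}{2k+3}.
\]
The exponent is $1/3$ for $b\ge1/12$. For smaller $b$, it is the linear
interpolation of the points
\[
\Bigl(\frac1{4j(j-2)},\ \frac1j\Bigr),\qquad j=3,4,\ldots.
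\]
In particular, $\cE(b)\sim2\sqrt b$ as $b\downarrow0$. Without time
stamps the exponent is $\min(1/3,2b)$.
\end{corollary}

\begin{proof}
Let $E_k$ be the $k$th expression in the minimum. For each fixed $k$,
$\rho^{2k}\ell_k$ is of order $N^{-E_k}$. The terms with $k\ge1/b$
contribute $O(\sqrt\nu/N)$ to $\cS$. This proves the upper bound. Next,
\[
E_{k+1}-E_k=\frac{2\{4(k+1)(k+3)b-1\}}{(2k+3)(2k+5)}.
\]
The minimum is therefore attained at the least $k$ with
$b\ge b_k:=1/\{4(k+1)(k+3)\}$. This $k$ satisfies $2kb<1$, so
$\ell_k\to0$ and eventually $h_k=\ell_k$. This proves the lower bound.
At $b=b_k$ we have $E_k=1/(k+3)$, which gives the listed points. The last
assertion follows from Theorem~\ref{thm:nostamp}.
\end{proof}

\subsection{A delay model with a fixed error}

\begin{corollary}[Fixed misspecification]
\label{cor:fixed}
Fix $\delta>0$ and let $L=\log(1/\rho)=\operatorname{arccosh}(1/\delta)$.
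As $N\to\infty$,
\[
\boxed{\;(\cR^+)^2\asymp\nu\,(\log N)^{(1+\beta)/(2\beta)}
\exp\Bigl(-2\sqrt{L\log N/\beta}\Bigr),\;}
\]
whereas $\cR^2\asymp\nu\delta^2$.
\end{corollary}

\begin{proof}
Put $m_*=\sqrt{\beta\log N/L}$. The factor $\delta^{-k/m_k}$ is bounded
above and below, and $k=(m_k-2-\beta)/(2\beta)$. Uniformly in $k$,
\begin{align*}
\rho^k\sqrt{\ell_k}
&\asymp m_k^{1/(2\beta)}
\exp\Bigl(-\frac{Lm_k}{2\beta}-\frac{\log N}{2m_k}\Bigr)\\
&=\ee^{-Lm_*/\beta}\cdot m_k^{1/(2\beta)}
\exp\Bigl(-\frac L{2\beta}\frac{(m_k-m_*)^2}{m_k}\Bigr).
\end{align*}
Remove the common factor $\ee^{-Lm_*/\beta}$ and sum over the arithmetic
progression $(m_k)$. The terms with $m_k\le2m_*$ sum to
$O(m_*^{1/(2\beta)+1/2})$, by comparison with a Gaussian sum. The others
sum to $O(1)$, because $(m_k-m_*)^2/m_k\ge m_k/4$ for them.

The terms with $|m_k-m_*|\le\sqrt{m_*}$ give a matching lower bound. For
these terms $\ell_k\le Cm_*^{1/\beta}N^{-1/(2m_*)}\to0$, so eventually
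$h_k=\ell_k$. Hence
$\cS^2\asymp\nu m_*^{1+1/\beta}\ee^{-2Lm_*/\beta}$, as claimed. The
statement about $\cR$ follows from Theorem~\ref{thm:nostamp}.
\end{proof}

\begin{remark}[Operational interpretation]
Fix $\nu$ and $\delta>0$. Root MSE $\epsilon\to0$ requires, and is
attained with,
\[
N=\exp\{(\beta/L+o(1))\log^2(1/\epsilon)\}.
\]
An exact delay model needs only $N$ of order $\epsilon^{-2(2+\beta)}$.
Known authorization, reporting and corruption rates merely rescale the
sample size by $q\gamma$. Unmodeled variation in delay changes the
requirement from polynomial to quasi-polynomial.
\end{remark}

\section{Weaker Assumptions on the Delay Model}
\label{sec:weaker}

Throughout this section, $\nu=D=1$ and $\delta_e=\delta_r=0$.

\subsection{Accuracy in mean square}

The threshold $N^{-1/12}$ does not require a uniformly small error. Two
windows attain it, and their choice does not depend on the size of the
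error.

\begin{proposition}[Two windows]
Let $\beta=1$. Replace the delay condition in
Assumption~\ref{ass:models} by $|\theta-1|\le\bar\delta$ and
$\|\theta-1\|\le\delta_2$. With the moment estimators computed at
$\delta=1$, the estimator
\[
\frac1n\sum_{t=1}^n\wh f(X_t)+\wh\Phi_0(N^{-1/3})+\wh\Phi_1(N^{-1/6})
\]
has MSE at most $C(N^{-1/3}+\delta_2^4)$. If $\delta_2=N^{-b}$ with
$b>0$, this is the minimax MSE up to a factor depending also on $b$.
\end{proposition}

\begin{proof}
With $u=1-\theta$ we have $1=\theta+\theta u+u^2$. Thus
$|\Psi-\E\wh f-\Phi_0-\Phi_1|\le\delta_2^2$. By Lemma~\ref{lem:moment},
both moment estimators have variance $O(N^{-1/3})$. Their biases are
$O(N^{-1/6})$ and $O(\delta_2N^{-1/12})$. The upper bound follows from
$2\delta_2N^{-1/12}\le\delta_2^2+N^{-1/6}$.

Theorem~\ref{thm:main} with $\delta=0$ gives the lower bound
$cN^{-1/3}$. For the other term, use \eqref{eq:attack} with
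$\delta=\bar\delta$, $P_X(H)=\delta_2^2$, and $\lambda=\wh\lambda$ off
$H$. Take one index $k$ with $2b(2k+3)\ge1$, duration $w_k=\delta_2^2$,
and a small constant amplitude $\alpha_k$. For every assignment of $u$ to
cells, $\|\theta-1\|\le\delta_2$ and
\[
\|f_a^\pm-f_{a'}^\pm\|^2
\le C\alpha_k^2\delta_2^2\min(1,|a-a'|/\delta_2^2)^2\le|a-a'|.
\]
Lemma~\ref{lem:attack} gives
$n\chi^2\le C\alpha_k^2N\delta_2^{2(2k+3)}\le1/100$ and
$\zeta\ge\alpha_k\rho^k\delta_2^2$. Apply Lemma~\ref{lem:hidden}.
\end{proof}

\subsection{Delay that depends on the fraud state}

Fraudulent and legitimate labels may mature at different speeds. This
violates the delay ignorability assumed in \cite{dhama}, but it does not
change the minimax rate with time stamps.

\begin{proposition}[Nonignorable delay]
Theorem~\ref{thm:main} remains valid if the delay rate is
$\lambda(X,Y^*)$, where $|\lambda(x,y)/\wh\lambda(x)-1|\le\delta$ for
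$y=0,1$. The same estimator attains the rate.
\end{proposition}

\begin{proof}
The class has grown, so the lower bound persists. Now $\theta$ and $u$
are functions of $(X,Y^*)$, and \eqref{eq:decomp} holds with
$\Phi_k=\E[\theta T_k(u)(Y^*-\wh f)\mid\Delta=0]$. Condition on $Y^*$ as
well as $X$ in the proof of Lemma~\ref{lem:moment}. The variance bound is
unchanged, and the kernel error is at most $C\sqrt h$. Between ages $a$
and $0$, the mean of any function of $(X,Y^*)$ bounded by $2$ changes by
at most $4\|f_a-f_0\|\le4\sqrt a$. Hence the bias is at most $C\sqrt h$.
Finally, $|\Phi_k|\le2=2\eta$, so the proof of Theorem~\ref{thm:upper}
applies.
\end{proof}

\subsection{Learning the delay model from the same data}

The gain from time stamps also appears in a smoothness model with no
fitted models supplied.

\begin{proposition}[Lipschitz delay rates]
\label{prop:lip}
Let $\beta=1$, $e=r=1$ and $\gamma=1$, and let $X$ be uniform on
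$[0,1]^d$ with $d\ge3$. Assume only Assumption~\ref{ass:drift} and that
$\lambda$ is $1$-Lipschitz with values in $[1/2,3/2]$. For every
$0<b<1/(d+2)$ and all large $n$, the minimax MSE with time stamps lies
between
\[
c_d\,n^{-\cE(2/d)}\quad\text{and}\quad C_{b,d}\,n^{-\cE(b)}.
\]
Without time stamps it is at least $c_d\,n^{-4/d}$.
\end{proposition}

The proof is in Appendix~\ref{app:lip}. As $d$ grows, the best exponent
is of order $d^{-1/2}$ with time stamps and at most of order $d^{-1}$
without them.

\section{Discussion}
\label{sec:discussion}

\subsection{Scope of the results}

The lower bounds hold under exact ignorability, known corruption rates
and a known delay shape. They therefore hold in every larger model. The
results have the following limits.
\begin{itemize}
\item The multi-window estimator needs the Weibull shape to be correct.
Its windows use $\delta$, $\nu$ and $\eta$.
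\item Constants are not optimized, and those of the higher-order kernels
are large. We make no claim about performance at a given network size.
\item The bounds are uniform in $q$ and $\gamma$. They do not track the
gain from a fraud rate tending to zero, since $\kappa$ is fixed.
\end{itemize}

\subsection{Future work}

\paragraph{Adaptation.}
We do not know whether the full series can be attained without knowing
the drift rate and the accuracy of the delay model.

\paragraph{Smooth delay rates.}
Proposition~\ref{prop:lip} determines the order of the exponent in $d$,
but its two exponents differ by a factor tending to $\sqrt2$. Closing
this gap remains open.

\section{Conclusion}
\label{sec:conclusion}

For the present fraud rate, a properly windowed STR cannot be improved in
order with the data it uses. Arrival times allow an improvement at the
maturity gate alone, and the freshness series gives its exact order. With
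them, an exponential delay model needs accuracy $N^{-1/12}$ instead of
$N^{-1/6}$ to match a known one. A model with a fixed error still permits
consistent estimation, although more slowly than any power of the sample
size.

\appendix

\section{Derivation for Lipschitz Delay Rates}
\label{app:lip}

We prove Proposition~\ref{prop:lip}. Take $\wh e=\wh r=q=1$, $\wh f=1/2$,
$\kappa=2$ and $\bar\delta=1/2$, so that $N=n$.

\paragraph{Upper bound.}
We have $\Prob(O=1\mid X=x)=\int_0^1(1-\ee^{-\lambda(x)a})\,da$. This is
a bi-Lipschitz function of $\lambda(x)\in[1/2,3/2]$. Using half of the
sample, average $O$ over equal cubes with side of order $n^{-1/(d+2)}$.
Clip each average to the range of this function and invert it to obtain
$\wh\lambda$. By the Chernoff and Hoeffding inequalities and a union
bound, with probability $1-O(1/n)$ every cube contains at least
$c_dn^{2/(d+2)}$ points and
\[
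\sup_x|\wh\lambda(x)-\lambda(x)|\le C_d\,n^{-1/(d+2)}\sqrt{\log n}.
\]
On this event, Assumption~\ref{ass:models} holds with $\delta=n^{-b}$ for
large $n$. Apply Theorem~\ref{thm:upper} and Corollary~\ref{cor:elbows}
to the other half of the sample, and clip the estimate to $[0,1]$. The
exceptional event adds $O(1/n)$ to the MSE.

\paragraph{Lower bounds.}
Let $m=\lceil(10n^2)^{1/d}\rceil$, and split $[0,1]^d$ into $J=m^d$ equal
cubes. Put $\delta=1/(4m)$, which is of order $n^{-2/d}$. Let $\phi(x)$
be the smaller of $\delta$ and the distance from $x$ to the boundary of
its cube. For any assignment of values $u\in[-1,1]$ to the cubes,
$\lambda=1-\phi u$ is $1$-Lipschitz with values in $[1/2,3/2]$. It equals
$1-\delta u$ on $H=\{\phi=\delta\}$, and $P_X(H)=2^{-d}$.

Repeat Steps 1--3 of Theorem~\ref{thm:main} with this $H$ and
$\wh\lambda=1$. The drift and $\chi^2$ bounds still hold, and
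$\zeta\ge c_dn^{-\cE(2/d)/2}$. For unstamped records, take
$\lambda=1-\phi V$ and multiply the perturbation in \eqref{eq:blind} by
$\1_H$. Then $Q^+=Q^-$ and $\zeta\ge c_dn^{-2/d}$. In both cases
$J\ge10n^2\ge8/\zeta^2$ for large $n$, because $\cE\le1/3$ and $d\ge3$.
Lemma~\ref{lem:hidden} completes the proof.\qed

\section{Notation}

\begin{center}
\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$f_a$, $\Psi$, $\nu$ & Fraud function at age $a$, present fraud rate,
drift rate\\
$e$, $r$, $\lambda$, $\beta$ & Authorization and reporting propensities,
delay rate and shape\\
$\delta_e$, $\delta_r$, $\delta$, $\eta$ & Error bounds for the four
working models\\
$N=nq\gamma\nu$, $D=\eta^2/\nu$ & Effective sample size, effective age of
the outcome model\\
$\theta=1-\delta u$, $S$ & Ratio $\lambda/\wh\lambda$, standardized
delay\\
$\Phi_k$, $c_k$, $\rho$ & Chebyshev moments, their coefficients, and the
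decay rate\\
$\ell_k$, $h_k$, $\cS$ & Window scale, its truncation at $D$, freshness
series\\
$\cR$, $\cR^+$ & Minimax root MSE without and with time stamps\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
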